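\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,fullpage,hyperref}
\usepackage[noend]{algpseudocode}

\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\WQ}{\texttt{WalkQuantiles}}
\newcommand{\BT}{\texttt{BufferedTreeLog}}
\newcommand{\AT}{\texttt{AboveThreshold}}
\newcommand{\CH}{\texttt{Choose}}
\newcommand{\Cut}{\mathrm{Cut}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Error Bounds for Differentially Private Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

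\begin{abstract}
We determine, up to constant factors, the rank error needed to release $m$ quantiles of a dataset from an ordered domain of size $N>m$ with differential privacy (DP). It is $\Theta((\log N+\log^2m)/\eps)$ under pure DP and $\Theta((\sqrt{\log N}+\log^{3/2}m)/\sqrt\rho)$ under $\rho$-zero-concentrated DP. We also determine it under $(\eps,\delta)$-DP, for all $\delta\le(\eps/(100\log^*N))^2$. The last result is new even for the median: for large $N$ the optimal error is $\Theta(\log^*N\cdot\log(1/\delta)/\eps)$, a factor of $\log(1/\delta)$ below the best previous upper bound. Our algorithms make no assumption on the size of the dataset or on the spacing of the quantiles.
\end{abstract}

\section{Introduction}

A list of quantiles is a standard summary of numerical data, such as salaries or waiting times. An exact quantile is typically the record of one person, so a private summary has to be approximate. Its quality is measured by the number of records that separate each reported value from the requested one.

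\begin{definition}[The DP-Quantiles Problem]\label{def:problem}
The input is a multiset $X$ of $n$ points from $[N]=\{1,\dots,N\}$, where $N\ge2$, and public quantiles $0<q_1\le\dots\le q_m<1$. Let $F(y)=|\{x\in X:x\le y\}|$ and $r_i=\lfloor q_in\rfloor$. The goal is to privately output $V=(v_1,\dots,v_m)\in[N]^m$ with small error
\[
\Err_X(V)=\max_{i\in[m]}\ \max\{0,\ F(v_i-1)-r_i,\ r_i-F(v_i)\}.
\]
\end{definition}

\citet{KSS} reduced this problem to the case $m=1$ by recursively splitting the data at a private estimate of the middle quantile. They consider distinct points in an interval $(a,b)$, where the role of $N$ is played by the ratio $\psi$ between $b-a$ and the smallest gap in the data. Their reduction \emph{multiplies} the error of a single quantile by a power of $\log m$. We show that the number of quantiles only needs to \emph{add} to the error, under pure, concentrated and approximate DP alike, and we find the exact order of both summands.

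\subsection{Our Contributions}

Logarithms are in base $2$, $\log^{(i)}$ is the $i$-fold logarithm, $\log^*N=\min\{i:\log^{(i)}N\le1\}$, and $1/0=\infty$. We call $(\eps,\delta)$ \emph{admissible} if $0<\eps\le1$ and $0\le\delta\le(\eps/(100\log^*N))^2$. Define
\[
h=\min\{i\ge0:\log^{(i)}N\le1/\delta\},
\]
\[
\Lambda(N,\delta)=(h+1)\log\min\{N,1/\delta\},\qquad
\Phi(m,\delta)=\log^{3/2}m\cdot\sqrt{\log\min\{m,1/\delta\}} .
\]
Thus $\Lambda=\log N$ when $\delta\le1/N$, and $\Lambda=\Theta(\log^*N\cdot\log(1/\delta))$ when $\log^*N\ge2\log^*(1/\delta)$. For constant failure probability, our results are as follows.

\begin{enumerate}
\item For admissible $(\eps,\delta)$ we give an $(\eps,\delta)$-DP algorithm with error
\[
O\left(\frac{\Lambda(N,\delta)+\Phi(m,\delta)}{\eps}\right)
\]
(Theorem~\ref{thm:main}). In the setting of \citet{KSS} this gives pure DP with error $O((\log\psi+\log^2m)/\eps)$, without knowledge of $\psi$ (Corollary~\ref{cor:real}).
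\item Under $\rho$-zero-concentrated DP (zCDP) we get error $O((\sqrt{\log N}+\log^{3/2}m)/\sqrt\rho)$ (Theorem~\ref{thm:zcdp}).
\item Both bounds are optimal for all $m<N$, $\eps\le1/8$ and $\rho\le10^{-3}$, already for the uniform quantiles $q_i=i/(m+1)$ (Theorem~\ref{thm:lower}). The part of the lower bound that depends on $m$ is deduced from a theorem of \citet{HL}.
\item The sample complexity of privately finding a point between the minimum and the maximum of a dataset, known as the \emph{interior point problem}, is $\Theta(\Lambda(N,\delta)/\eps)$ for all admissible $(\eps,\delta)$ (Theorems~\ref{thm:ip} and~\ref{thm:iplower}, and Lemma~\ref{lem:exp}).
\end{enumerate}
These results are asymptotic. We have not optimized the constants, and we report no experiments.

\subsubsection{A Technical Overview of Our Constructions}

\paragraph{From many quantiles to one.}
Algorithm \WQ\ cuts the sorted data into slices, finds a private interior point of each slice, and picks the answers among these points using noisy counts. Although the slices are disjoint, one inserted point shifts all the slices after it. Adding noise to the cut positions can hide this shift, but the noisy positions may then fall out of order. Paying for that event with $\delta$ is not an option under pure DP or zCDP.

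We perturb the cut positions by a random walk, and cut at their \emph{running maximum}. To hide an inserted point we lengthen one step of the walk, namely the step that follows its first passage over that point. This is a bijection of the noise space. For \emph{every} outcome of the noise, it leaves the slices unchanged except for two insertions and one deletion. A walk of $k$ steps drifts by only about $\sqrt k$, so $k=O(m^2)$ slices suffice to cover all $m$ targets. The noisy counts therefore cost $\mathrm{polylog}(m)$, whatever $n$ and $N$ are.

\paragraph{One quantile under approximate DP.}
The best previous algorithm, due to \citet{CLNSS}, repeatedly reorders the data and removes a slice of noisy size. Two neighboring executions may disagree on about $\log(1/\delta)$ slices before they merge, and the privacy loss grows by this factor. Algorithm \BT\ instead takes slices of \emph{fixed} size, and after each slice it discards a \emph{buffer} of noisy size. A disagreement inside a buffer costs nothing. The first disagreement inside a slice is always absorbed by the buffer that follows it, so only one slice is ever charged. We also replace the heavy-path embedding of earlier algorithms by a map that preserves neighbors on all inputs (Lemma~\ref{lem:lca}).

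\subsection{Related Work}

\citet{GJK} sample all $m$ quantiles with one exponential mechanism. The algorithm of \citet{KSS} has error $O(\log^2m\cdot\log(\psi m)/\eps)$ under pure DP,\footnote{The October 2021 version states this with $\log m$ in place of $\log^2m$, because its proof uses the single-quantile bound at $\eps$ rather than at $\eps/(\log m+1)$. Corollary~\ref{cor:real} improves on both forms. For its statement on uniform quantiles see Remark~\ref{rem:uniform}.} and $O(\log^{3/2}m\cdot\log(\psi m)/\sqrt\rho)$ under zCDP. \citet{DNRR} partition the domain privately and then count with a binary tree, as we do. This gives pure DP with error $O((\log N+\log^2n)/\eps)$.

The work closest to \WQ\ is that of \citet{Imola}. Following the noisy slicing of \citet{BNSV}, they perturb the target ranks with correlated noise and hide an insertion by shifting a suffix of the ranks. We take this idea from them. They obtain error $O((\log N+\log^2m)/\eps)$ provided that the target ranks are well separated: by $\Omega(m\log m\log N/\eps)$ under pure DP, and by $\Omega((\log N+\log m\log(m/\delta))/\eps)$ under approximate DP. Under pure DP, our contribution is to remove this condition and to show that the bound is tight. Under zCDP and approximate DP we also lower the bound itself.

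Under approximate DP, the interior point problem was studied by \citet{BNS}, \citet{BNSV}, \citet{KLMNS} and \citet{CLNSS}. The last of these achieves $O(\log^*N\cdot\log^2(1/\delta)/\eps)$ for admissible parameters. \BT\ keeps the architecture of this line of work: recursion on common prefix lengths \citep{BNSV}, trimming and lifting through a heavy node \citep{KLMNS}, and a balance test together with slices that are read once \citep{CLNSS}. A lower bound of $\Omega(\log^*N)$ is due to \citet{BNSV} and \citet{ALMM}. Our lower bound combines the Ramsey method of the latter with group privacy.

The binary tree mechanism for prefix sums was recently shown to be optimal by \citet{BDL}, for pure DP and for constant $\delta$, and by \citet{HL} for general $\delta$.

\section{Preliminaries}

Datasets are finite multisets. A \emph{change} is the insertion or deletion of one element, and datasets that are one change apart are \emph{neighbors}. A function has \emph{sensitivity} $1$ if its values on neighbors differ by at most $1$. Distributions $P,P'$ are \emph{$(\eps,\delta)$-close} if $P(E)\le e^\eps P'(E)+\delta$ for all events $E$, and vice versa. They are \emph{$\rho$-close} if the R\'enyi divergences $\RD_\gamma(P\|P')$ and $\RD_\gamma(P'\|P)$ are at most $\rho\gamma$ for all $\gamma>1$.

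\begin{definition}[\citealp{DMNS,BS}]
An algorithm is $(\eps,\delta)$-DP if its output distributions on any two neighbors are $(\eps,\delta)$-close, and $\eps$-DP if this holds with $\delta=0$. It is $\rho$-zCDP if they are $\rho$-close.
\end{definition}

We use the following standard facts \citep{DR,BS}. The parameters $\eps,\delta,\rho$ add up under adaptive composition. On datasets that are $d$ changes apart, the outputs are $(d\eps,\delta\sum_{i=0}^{d-1}e^{i\eps})$-close and $d^2\rho$-close, respectively (group privacy). Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

For a constant $C\ge1$, replacing $(\eps,\delta)$ by $(\eps/C,\delta/C^2)$ preserves admissibility and increases $\Lambda$ and $\Phi$ by at most a constant factor. In our upper bounds it therefore suffices to prove $(O(\eps),O(\delta))$-DP, or $O(\rho)$-zCDP.

\begin{lemma}[\AT; see \citealp{DR}]
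Let $f_0,f_1,\dots$ have sensitivity $1$ and let $\theta\in\reals$. Draw $\nu\sim\Lap(2/\eps)$ and $\nu_j\sim\Lap(4/\eps)$ independently. Reporting the first $j$ with $f_j(X)+\nu_j\ge\theta+\nu$, or that there is none, is $\eps$-DP.
\end{lemma}

\begin{lemma}[Binary tree mechanism; \citealp{DNPR,CSS}]\label{lem:tree}
Given $K\ge2$ public points, one can estimate $F$ at all of them so that with probability $1-\beta$ the largest error is $O(\log K\cdot\log(K/\beta)/\eps)$ under $\eps$-DP. With Gaussian noise it is $O(\log K\cdot\sqrt{\log(K/\beta)/\rho})$ under $\rho$-zCDP. For constant $\beta$ and admissible $(\eps,\delta)$, the better of the two gives $(\eps,\delta)$-DP with error $O(\Phi(K,\delta)/\eps)$.
\end{lemma}

The next lemma is a form of private selection, in the spirit of \citet{LT}. It holds for any symmetric neighbor relation.

\begin{lemma}[Amplification]\label{lem:amp}
Let $M$ be $(\eps,\delta)$-DP with $\eps\le1/4$. Let $\ell(X,y)$ have sensitivity $1$ in $X$, and suppose that $\Pr[\ell(X,M(X))\le\alpha]\ge1/2$ for all $X$. Then there is a $(4\eps,6\delta)$-DP algorithm $M^*$ with $\Pr[\ell(X,M^*(X))>\alpha+s]\le2e^{-\eps s}$ for all $X$ and $s\ge0$.
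\end{lemma}

\begin{proof}
Draw $y\sim M(X)$, accept it with probability $\exp(-\eps\max\{0,\ell(X,y)-\alpha\})$, and repeat until some $y$ is accepted. Let $\mu(E)$ be the probability that one trial accepts an element of $E$, and let $p\ge1/2$ be the probability that it accepts at all. The output has distribution $\mu/p$, which gives the tail bound. Define $\mu',p'$ likewise for a neighbor. One trial is $(2\eps,\delta)$-DP, so $\mu(E)\le e^{2\eps}\mu'(E)+\delta$ and $p'/p\le e^{2\eps}+2\delta$. Hence $\mu(E)/p\le e^{4\eps}\mu'(E)/p'+2(e^{2\eps}+1)\delta$.
\end{proof}

Both of our privacy proofs shift a single, adaptively chosen, noise coordinate. Call a measurable map $J:\reals^k\to[k]\cup\{\infty\}$ \emph{predictable} if, for each $j\in[k]$, whether $J(z)=j$ depends only on $z_1,\dots,z_{j-1}$. Let $\pi(z)$ be $z$ with coordinate $J(z)$ increased by $1$, and let $\pi(z)=z$ if $J(z)=\infty$.

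\begin{lemma}[Predictable shift]\label{lem:shift}
Let $J$ be predictable and let $Z\in\reals^k$ have independent coordinates. Let $P=\mathbb{E}[K_Z]$ and $P'=\mathbb{E}[K'_Z]$ be mixtures of distributions $K_z$ and $K'_z$.
\begin{enumerate}
\item[(a)] Suppose that $Z_j\sim\Lap(1/\eps)$, and that $K_z$ and $K'_{\pi(z)}$ are $(\eps',\delta')$-close for all $z$ outside a set of probability at most $\eta$. Then $P$ and $P'$ are $(\eps+\eps',\delta'+e^\eps\eta)$-close.
\item[(b)] Suppose that $Z_j\sim\mathcal N(0,1/(2\rho))$, and that $K_z$ and $K'_{\pi(z)}$ are $\rho'$-close for all $z$. Then $P$ and $P'$ are $(\rho+\rho')$-close.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\pi$ translates each set $\{J=j\}$ onto itself, so it is a bijection that preserves Lebesgue measure. If $\varphi$ is the density of $Z$, then $\varphi\circ\pi$ is also a density, and
\[
P=\int K_z\,\varphi(z)\,dz,\qquad P'=\int K'_{\pi(z)}\,\varphi(\pi(z))\,dz .
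\]
In case (a), the two densities are within a factor $e^\eps$ of each other everywhere, and the exceptional set has mass at most $e^\eps\eta$ under both. Comparing the integrands outside this set gives the claim. In case (b), the data processing inequality gives
\[
e^{(\gamma-1)\RD_\gamma(P\|P')}\le e^{(\gamma-1)\gamma\rho'}\int\varphi(z)^\gamma\varphi(\pi(z))^{1-\gamma}\,dz .
\]
On $\{J=j\}$ the coordinate $z_j$ is unconstrained. Integrating it first shows that this set contributes $\Pr[J=j]\,e^{(\gamma-1)\gamma\rho}$ to the integral. The set $\{J=\infty\}$ contributes $\Pr[J=\infty]$. So the integral is at most $e^{(\gamma-1)\gamma\rho}$. The same computation bounds $\RD_\gamma(P'\|P)$.
\end{proof}

\section{\WQ\ Algorithm}

A point $y$ is \emph{interior} to a dataset $D$ if $\min D\le y\le\max D$. Algorithm~\ref{alg:wq} uses as a black box a private algorithm $\calA$, which maps any dataset to a point of $[N]$ and is meant to return an interior point whenever it gets at least $L$ points.

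Let $x_1\le\dots\le x_n$ be the points of $X$, and pad this sequence with $x_i=N$ for all $i>n$. For an arbitrary $t\in\mathbb Z^k$ define the running maxima and the \emph{slices}
\[
T_0=0,\qquad T_j=\max\{T_{j-1},t_j\},\qquad S_j(X,t)=\{x_i:T_{j-1}<i\le T_j\}.
\]

\begin{algorithm}[h]
\caption{\WQ}\label{alg:wq}
\textbf{Input:} Dataset $X$, quantiles $q_1,\dots,q_m$, integer $L\ge1$.\\
\textbf{Noise:} Independent $Z_0,Z_1,\dots$, each $\Lap(1/\eps)$ for DP, or $\mathcal N(0,1/(2\rho))$ for zCDP.
\begin{algorithmic}[1]
\State Let $\tilde n=\max\{0,n+Z_0\}$ and $g_i=\lfloor q_i\tilde n/(2L)\rfloor$ for $i\in[m]$.
\State Let $p_1<\dots<p_k$ be the numbers $2Lg$, over all integers $g\ge1$ with $|g-g_i|\le3m$ for some $i$.
\State Let $t_j=p_j+\lfloor Z_1+\dots+Z_j\rfloor$ for $j\in[k]$.
\State Let $c_j=\calA(S_j(X,t))$ for $j\in[k]$, using independent randomness.
\State Compute estimates $\hat F$ of $F$ at all points $c_j-1$ and $c_j$, using Lemma~\ref{lem:tree}.
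\State For each $i$, \textbf{return} as $v_i$ a point $c\in\{c_1,\dots,c_k\}$ minimizing $\max\{0,\hat F(c-1)-q_i\tilde n,\ q_i\tilde n-\hat F(c)\}$.
\end{algorithmic}
\end{algorithm}

The number of slices is $k\le m(6m+1)\le7m^2$.

\subsection{Privacy Analysis}

\begin{lemma}[Stability of the slices]\label{lem:slices}
Let $X'$ be obtained from $X$ by inserting a point $x$ at position $s$ of the sorted order, and let $t\in\mathbb Z^k$. Let $f$ be the first index with $t_f\ge s$, or $f=\infty$ if there is none. Put $t'_j=t_j$ for $j\le f$ and $t'_j=t_j+1$ for $j>f$. Then the slices $S_j(X',t')$ are obtained from the slices $S_j(X,t)$ by at most three changes in total.
\end{lemma}

\begin{proof}
Primes refer to $(X',t')$. We have $x'_i=x_i$ for $i<s$, $x'_s=x$, and $x'_i=x_{i-1}$ for $i>s$. For $j<f$ we have $T'_j=T_j<s$, so $S'_j=S_j$. This settles the case $f=\infty$. Otherwise $T_{f-1}<s\le T_f=T'_f$, so $S'_f$ is $S_f$ with $x$ inserted and $x_{T_f}$ deleted.

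Let $e$ be the first index after $f$ with $t_e\ge T_f$, or $e=\infty$ if there is none. For $f<j<e$ we have $t'_j\le T_f$, so $T'_j=T_j=T_f$ and both slices are empty. For $j\ge e$ we have $T'_j=T_j+1$. Hence $S'_e=\{x_i:T_f\le i\le T_e\}$ is $S_e$ with $x_{T_f}$ inserted, and $S'_j=S_j$ for $j>e$.
\end{proof}

\begin{lemma}[Differential Privacy]\label{lem:priv}
If $\calA$ and Step~5 are $(\eps,\delta)$-DP with $\eps\le1$, then \WQ\ with Laplace noise is $(6\eps,13\delta)$-DP. If they are $\rho$-zCDP, then \WQ\ with Gaussian noise is $12\rho$-zCDP.
\end{lemma}

\begin{proof}
Releasing $\tilde n$ is $\eps$-DP, respectively $\rho$-zCDP. Fix $\tilde n$, which fixes $p_1,\dots,p_k$, and let $X,X'$ be as in Lemma~\ref{lem:slices}. Let $K_z$ and $K'_z$ be the distributions of $(c_1,\dots,c_k)$ on $X$ and on $X'$ when $(Z_1,\dots,Z_k)=z$.

Put $J=f+1$ if $f<k$, and $J=\infty$ otherwise. This map is predictable, since $t_1,\dots,t_j$ depend only on $z_1,\dots,z_j$. The noise $\pi(z)$ produces exactly the vector $t'$. One change in one slice affects only one call to $\calA$. So by Lemma~\ref{lem:slices} and group privacy, $K_z$ and $K'_{\pi(z)}$ are $(3\eps,12\delta)$-close, respectively $9\rho$-close, for every $z$. By Lemma~\ref{lem:shift} with $\eta=0$, releasing $(c_1,\dots,c_k)$ is $(4\eps,12\delta)$-DP, respectively $10\rho$-zCDP. Composing with Steps~1 and~5 gives the claim, as Step~6 is post-processing.
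\end{proof}

\subsection{Utility Analysis}

\begin{lemma}[General Quantiles Utility]\label{lem:util}
Suppose that $\calA$ returns an interior point with probability at least $1-\beta/(7m^2)$ on every dataset of size at least $L$, and that Step~5 has error at most $E$ with probability at least $1-\beta$. Suppose also that $\eps L\ge\ln(80m^2/\beta)$ for Laplace noise, or $\rho L^2\ge\ln(80m^2/\beta)$ for Gaussian noise. Then for every $X$, with probability at least $1-3\beta$, we have $\Err_X(V)\le7L+2E$.
\end{lemma}

\begin{proof}
Let $W_j=Z_1+\dots+Z_j$. We first show that with probability at least $1-\beta$,
\begin{equation}\label{eq:noise}
|Z_j|\le L\quad\text{and}\quad|W_j|\le3mL\qquad\text{for all }0\le j\le7m^2 .
\end{equation}
For Laplace noise, $\Pr[|Z_j|>L]=e^{-\eps L}$. Also $\mathbb E[e^{\eps W_j/(3m)}]=(1-1/(9m^2))^{-j}\le e^{14/9}<5$, so $\Pr[|W_j|>3mL]\le10e^{-\eps L}$. For Gaussian noise, both probabilities are at most $2e^{-\rho L^2}$. A union bound gives \eqref{eq:noise}.

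Assume \eqref{eq:noise}, and put $p_0=t_0=0$. Then $t_j-t_{j-1}$ is within $L$ of $p_j-p_{j-1}\ge2L$. So $T_j=t_j$ and every slice has at least $L$ points. Except with probability $2\beta$, every $c_j$ is interior to its slice and Step~5 has error at most $E$. Assume this as well.

Fix $i$. Since $|\tilde n-n|\le L$, we have $-L\le q_i\tilde n-r_i\le2L$, and therefore $r_i-3L<2Lg_i\le r_i+2L$. The numbers $2Lg$ with $\max\{0,g_i-3m\}\le g\le g_i+3m$ form a consecutive block of $p_0,\dots,p_k$. At the last index of this block, $t_j\ge2Lg_i+3mL>r_i$. At its first index, either $t_j=0$ or $t_j\le2Lg_i-3mL$, and in both cases $t_j\le r_i$. So the block contains indices $j-1$ and $j$ with
\[
t_{j-1}\le r_i<t_j\le t_{j-1}+3L .
\]
As $x_{t_{j-1}+1}\le c_j\le x_{t_j}$ and $t_{j-1}\le n$, we get $F(c_j)\ge t_{j-1}\ge r_i-3L$ and $F(c_j-1)\le t_j\le r_i+3L$. Thus $c_j$ has error at most $3L$ for $q_i$. For every candidate, the quantity minimized in Step~6 is within $E+2L$ of its true error. Hence $v_i$ has error at most $3L+2(E+2L)$.
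\end{proof}

\begin{theorem}\label{thm:main}
For all $N$, all quantiles $q_1,\dots,q_m$ and all admissible $(\eps,\delta)$ there is an $(\eps,\delta)$-DP algorithm such that, for every $X$ and every $\beta\in(0,1/2]$, with probability at least $1-\beta$,
\[
\Err_X(V)=O\left(\frac{\Lambda(N,\delta)+\Phi(m,\delta)+\log(1/\beta)}{\eps}\right).
\]
For $\delta=0$ this is $O((\log N+\log^2m+\log(1/\beta))/\eps)$.
\end{theorem}

\begin{proof}
After rescaling we may assume $\eps\le1/24$. We apply Lemma~\ref{lem:util} with failure parameter $1/6$. If $h=0$, then $\Lambda=\log N$ and we take $\calA$ from Lemma~\ref{lem:exp}. If $h\ge1$, then $\Lambda=(h+1)\log(1/\delta)$ and we take $\calA$ from Theorem~\ref{thm:ip}. In both cases $L=O((\Lambda+\log m)/\eps)$ suffices. Lemma~\ref{lem:tree} with $K\le14m^2$ gives $E=O((1+\Phi(m,\delta))/\eps)$. Since $\log m\le\Phi(m,\delta)$ and $\Lambda\ge1$, the error is $O((\Lambda+\Phi)/\eps)$ with probability at least $1/2$. By Lemma~\ref{lem:priv}, the algorithm is $(6\eps,13\delta)$-DP.

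An insertion increases each $F(y)$ and each $r_i$ by $0$ or $1$, so $\Err_X(V)$ has sensitivity $1$. Lemma~\ref{lem:amp} now gives the stated tail bound with $(24\eps,78\delta)$-DP.
\end{proof}

\paragraph{Real-valued data.}
In the setting of \citet{KSS}, the data are distinct points $x_1<\dots<x_n$ in $(a,b)$, and $\psi=(b-a)/\min_{1\le i\le n+1}(x_i-x_{i-1})$, where $x_0=a$ and $x_{n+1}=b$.

\begin{corollary}\label{cor:real}
For $0<\eps\le1$ there is an $\eps$-DP algorithm, which is not given $\psi$, such that for every $\beta\in(0,1/2]$, with probability at least $1-\beta$,
\[
\max_{i\in[m]}\big||\{x\in X:x<v_i\}|-\lfloor q_in\rfloor\big|=O\left(\frac{\log\psi+\log^2m+\log(1/\beta)}{\eps}\right).
\]
\end{corollary}

\begin{proof}
For $j\ge0$, divide $(a,b)$ into $2^{2^j}$ equal cells, and let $\kappa_j$ be the largest number of points in a cell. Run \AT\ with $f_j=2^j/\eps-\kappa_j$ and $\theta=0$. For the reported $j$, replace each point by the index of its cell, run the algorithm of Theorem~\ref{thm:main} with $N=2^{2^j}$ and $\delta=0$, and return the midpoints of the selected cells. This is $2\eps$-DP, and passing to midpoints adds at most $\kappa_j$ to the error.

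For a suitable $\lambda=O(\log(1/\beta))$, a union bound shows that with probability $1-\beta/2$ we have $|\nu_j-\nu|\le(2^{j-1}+\lambda)/\eps$ for all $j$. If $2^{2^j}>\psi$ then $\kappa_j\le1$, and if also $2^{j-1}\ge\lambda+1$ then index $j$ passes the test. So the reported index satisfies $\log N=2^j=O(\log\psi+\lambda)$. Since it passed the test, $\kappa_j\le(2^{j+1}+\lambda)/\eps$. The bound follows from Theorem~\ref{thm:main} with failure probability $\beta/2$.
\end{proof}

\subsection{Zero-Concentrated Differential Privacy}

Because Lemma~\ref{lem:slices} has no exceptional event, the same reduction works under zCDP.

\begin{theorem}[General Quantiles Utility with zCDP]\label{thm:zcdp}
For $0<\rho\le1$, $\beta\in(0,1/2]$ and any quantiles $q_1,\dots,q_m$ there is a $\rho$-zCDP algorithm such that, for every $X$, with probability at least $1-\beta$,
\[
\Err_X(V)=O\left(\frac{\sqrt{\log N}+\log(2m)\sqrt{\log(m/\beta)}}{\sqrt\rho}\right).
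\]
\end{theorem}

\begin{proof}
Use Gaussian noise, and take $\calA$ from Lemma~\ref{lem:nbs}. Lemma~\ref{lem:util} applies with failure parameter $\beta/3$, with $L=O(\sqrt{\log(Nm/\beta)/\rho})$, and with $E=O(\log(2m)\sqrt{\log(m/\beta)/\rho})$ from Lemma~\ref{lem:tree}. Privacy follows from Lemma~\ref{lem:priv}.
\end{proof}

\section{\BT\ Algorithm}

This section supplies the subroutine $\calA$ for approximate DP. Fix an admissible pair $(\eps,\delta)$ with $\delta>0$, and let
\[
\tau=\lceil64\ln(1/\delta)/\eps\rceil,\qquad N_0=N,\qquad N_{i+1}=\lceil\log N_i\rceil+1 .
\]
Admissibility gives $\delta\le10^{-4}$ and $h\le\log^*N\le1/(100\sqrt\delta)$. For $i<h$ we have $\log^{(i)}N>4$, and $\log(y+4)+2\le\log y+3$ for $y\ge4$. By induction, $N_i\le\log^{(i)}N+4$ for $i\le h$. In particular $N_h\le2/\delta$.

We identify $[N_i]$ with the leftmost leaves of a complete binary tree of depth $\lceil\log N_i\rceil$, whose root has depth $0$. For a dataset $D$ over $[N_i]$, let $w_D(u)$ be the number of its points in the subtree of a node $u$. For an internal node $u$ with children $u_0,u_1$, let $\mathrm{bal}_D(u)=\min\{w_D(u_0),w_D(u_1)\}$, and let $\mathrm{mid}(u)$ be the rightmost leaf under the left child $u_0$. For a leaf $u$, let $\mathrm{mid}(u)=u$. The function $\Gamma(D)=\max_u\mathrm{bal}_D(u)$ has sensitivity $1$.

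If $D$ consists of $x_1\le\dots\le x_n$, let $B(D)$ be the multiset of lowest common ancestors
\[
B(D)=\{\mathrm{lca}(x_i,x_{i+\tau}):1\le i\le n-\tau\}.
\]
One insertion can alter $\tau$ of these pairs. Nevertheless, the multiset is stable.

\begin{lemma}\label{lem:lca}
Inserting a point into $D$ either leaves $B(D)$ unchanged or inserts one node into it.
\end{lemma}

\begin{proof}
The points under a node $u$ are consecutive in sorted order, so exactly $\max\{0,w_D(u)-\tau\}$ elements of $B(D)$ lie in the subtree of $u$. These subtree counts determine the multiset. Inserting $x$ raises the count by one exactly at the nodes $u$ on the path from the root to $x$ that have $w_D(u)\ge\tau$. These nodes form an initial segment of the path. If the segment is nonempty, then inserting its last node into $B(D)$ has the same effect on all counts.
\end{proof}

We also need a variant of the choosing mechanism of \citet{BNS}.

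\begin{lemma}[\CH]\label{lem:choose}
Let $s_D(u)$ be nonnegative integer scores on a finite set. Suppose that an insertion into $D$ raises each score by $0$ or $1$, and makes at most one zero score positive. Then there is an $(\eps,\delta)$-DP algorithm that returns either $\bot$ or an element of positive score. If some score is at least $\tau/2$, it returns $\bot$ with probability at most $\delta^2$.
\end{lemma}

\begin{proof}
Give $\bot$ weight $1/\delta$, give each $u$ of positive score weight $e^{\eps(s_D(u)-1)}$, and sample proportionally to weight. Let $W$ and $W'$ be the total weights before and after an insertion. As $\delta\le\eps$,
\[
W\le W'\le e^\eps(W-1/\delta)+1/\delta+1\le e^\eps W .
\]
So the probability of each previously possible outcome changes by a factor in $[e^{-\eps},e^\eps]$. There is at most one new outcome, and its probability is $1/W'\le\delta$. If some score is at least $\tau/2$, then $\Pr[\bot]\le e^{-\eps(\tau/2-1)}/\delta\le\delta^2$.
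\end{proof}

The scores $\mathrm{bal}_D$ satisfy the hypothesis: when $x$ is inserted, the only score that can become positive is that of the deepest ancestor of $x$ whose weight was positive. So do scores that count the elements in disjoint subtrees.

For a sorted multiset $C$ and $z\in\reals$, the operation $\Cut(C,z)$ returns two multisets. The first, the \emph{slice}, consists of the first $\tau$ elements of $C$, or all of $C$ if it has fewer. The second is what remains, if anything, after deleting the first $\tau+\max\{0,\tau+\lfloor z\rfloor\}$ elements. Points are sorted in increasing order. Nodes are sorted by decreasing depth, with ties broken from left to right.

\begin{algorithm}[h]
\caption{\BT}\label{alg:bt}
\textbf{Input:} Dataset $D_0$ over $[N]$. All calls to \AT\ use $\theta=3\tau/4$.
\begin{algorithmic}[1]
\State Draw independent $Z_1,\dots,Z_{2h}\sim\Lap(1/\eps)$.
\For{$i=0,\dots,h-1$}
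\State $(A_i,C_i)=\Cut(D_i,Z_{2i+1})$ and $(U_i,R_i)=\Cut(B(C_i),Z_{2i+2})$.
\State $D_{i+1}=\{1+\mathrm{depth}(u):u\in R_i\}$, a multiset over $[N_{i+1}]$.\label{st:down}
\EndFor
\State Run \AT\ on $\Gamma(D_0),\dots,\Gamma(D_{h-1})$. Let $i^*$ be the reported index, or $h$ if there is none.\label{st:test}
\State If $i^*<h$, \CH\ a node $u$ with scores $\mathrm{bal}_{D_{i^*}}$ and let $y_{i^*}=\mathrm{mid}(u)$. Otherwise get $y_h$ by applying Lemma~\ref{lem:exp} to $D_h$.\label{st:turn}
\For{$i=i^*-1,\dots,0$}
\State \CH\ a node $u$ of depth $y_{i+1}-1$, scored by the number of elements of $U_i$ in its subtree.\label{st:node}
\State Let $c_1\le c_2\le c_3$ be the leftmost leaf under $u$, $\mathrm{mid}(u)$, and the rightmost leaf under $u$.
\State Run \AT\ on $|\{x\in A_i:x\le c_j\}|$, $j=1,2,3$. Let $y_i$ be the reported $c_j$.\label{st:leaf}
\EndFor
\State \textbf{return} $y_0$. (If some step fails to produce a node, or a point $y_i\in[N_i]$, return $1$.)
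\end{algorithmic}
\end{algorithm}

\subsection{Privacy Analysis}

\begin{lemma}[Differential Privacy]\label{lem:btpriv}
\BT\ is $(5\eps,8\delta)$-DP.
\end{lemma}

\begin{proof}
Let $D'_0$ be $D_0$ with one more point. Consider first the executions of Steps~1--\ref{st:down} on $D_0$ and $D'_0$ with the same noise $z$. At every stage, the multiset passed on in the second execution equals that in the first, plus at most one element. Indeed, this relation is preserved by deleting equally many initial elements from both multisets, by applying $B$ (Lemma~\ref{lem:lca}), and by passing to depths.

Number the cuts $1,\dots,2h$. Let $J(z)$ be the first cut at which the two \emph{slices} differ, or $\infty$ if there is none. The slice of cut $j$ depends only on $z_1,\dots,z_{j-1}$, so $J$ is predictable.

Assume that $z_j\ge-\tau$ for all $j$, which fails with probability at most $he^{-\eps\tau}\le\delta$. Now compare the execution on $D_0$ with noise $z$ to the execution on $D'_0$ with noise $\pi(z)$. Before cut $J$ they are as above. If $J<\infty$, the inputs to cut $J$ are some multiset $C$, and $C$ with one extra element. As the slices differ, the extra element is among the first $\tau$, and the slices are at most two changes apart. Since $z_J\ge-\tau$, the second execution deletes a prefix that is longer by exactly one, and this prefix contains the extra element. So the remainders are equal, and the executions coincide from then on. In all cases we conclude that:
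\begin{enumerate}
\item[(i)] for every $i$, the datasets $D_i$ and $D'_i$ are equal or are neighbors;
\item[(ii)] the slices $A_0,U_0,\dots,A_{h-1},U_{h-1}$ are the same in both executions, except for at most one, which undergoes at most two changes.
\end{enumerate}

The rest of the algorithm uses fresh randomness. By (i), Step~\ref{st:test} costs $(\eps,0)$ and Step~\ref{st:turn} costs $(\eps,\delta)$. Each execution of Step~\ref{st:node} or~\ref{st:leaf} reads only one slice and earlier outputs, and no slice is read twice by these steps. By (ii) and group privacy, together they cost $(2\eps,4\delta)$. So the two conditional output distributions are $(4\eps,5\delta)$-close. Lemma~\ref{lem:shift}(a) with $\eta=\delta$ completes the proof.
\end{proof}

\subsection{Utility Analysis}

\begin{lemma}[Interior Point Utility]\label{lem:btutil}
If $|D_0|\ge(7h+1)\tau$, then \BT\ returns an interior point with probability at least $1-\delta$.
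\end{lemma}

\begin{proof}
The algorithm draws at most $7h+1$ Laplace variables, each of scale at most $4/\eps$. Each has absolute value at least $\tau/8$ with probability at most $\delta^2$. Suppose that none does. Then \AT\ reports only queries of value above $\tau/2$, and passes over only queries of value below $\tau$. Each cut deletes at most $3\tau$ elements and $B$ loses $\tau$, so $|D_{i+1}|\ge|D_i|-7\tau$. Hence every slice has exactly $\tau$ elements, and $|D_h|\ge\tau$.

We show by downward induction that $y_i$ is interior to $D_i$. If $i^*<h$, then $\Gamma(D_{i^*})>\tau/2$. Except with probability $\delta^2$, Step~\ref{st:turn} finds a node $u$ with data under both children, and then $\mathrm{mid}(u)$ is interior. If $i^*=h$, then by Lemma~\ref{lem:exp} this step fails with probability at most $N_he^{-\eps\tau/4}\le\delta^2$.

Let $i<i^*$, so that $\Gamma(D_i)<\tau$, and suppose that $y_{i+1}$ is interior to $D_{i+1}$. Every node of $B(C_i)$ has more than $\tau$ points of $C_i\subseteq D_i$ under it. If two such nodes had disjoint subtrees, their lowest common ancestor would show that $\Gamma(D_i)>\tau$. Hence $B(C_i)$ lies on a single path from the root.

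Put $d=y_{i+1}-1$. By the induction hypothesis, $R_i$ contains a node of depth at least $d$ and a node of depth at most $d$. All $\tau$ nodes of $U_i$ therefore have depth at least $d$, and they lie in the subtree of one node $u$ of depth $d$. This is the only node of positive score, so Step~\ref{st:node} returns it except with probability $\delta^2$.

We claim that one of $c_1,c_2,c_3$ is interior to $C_i$. There are points of $C_i$ under $u$. If $C_i$ also has a point to the left of this subtree, then $c_1$ is interior, and if it has one to the right, then $c_3$ is. Otherwise all of $B(C_i)$ lies in the subtree of $u$, and the node of $R_i$ of depth at most $d$ must be $u$ itself. Then $u$ is the lowest common ancestor of two points of $C_i$, and $c_2$ lies between them.

All $\tau$ points of $A_i$ are at most $\min C_i$, so this interior candidate has count $\tau$. Step~\ref{st:leaf} thus reports it or an earlier candidate, and $y_i\le\max C_i\le\max D_i$. The reported candidate has a positive count, so $y_i\ge\min A_i=\min D_i$. This completes the induction. The total failure probability is at most $(8h+2)\delta^2\le\delta$.
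\end{proof}

\begin{theorem}\label{thm:ip}
For admissible $(\eps,\delta)$ with $\delta>0$ there are $L=O((h+1)\log(1/\delta)/\eps)$ and an $(\eps,\delta)$-DP algorithm that returns an interior point, with probability $1$, on every dataset over $[N]$ of size at least $L$.
\end{theorem}

\begin{proof}
Run \BT. If $|D_0|\ge(7h+1)\tau$ and the result is not interior, return $\min D_0$ instead. By Lemma~\ref{lem:btutil}, this moves each output distribution by at most $\delta$ in total variation. By Lemma~\ref{lem:btpriv}, the new algorithm is $(5\eps,(9+e^{5\eps})\delta)$-DP. Rescaling $\eps$ and $\delta$, which does not increase $h$, gives the theorem.
\end{proof}

\section{Lower Bounds}

We use two known results. Let $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{s+1}(x)=2^{\mathrm{twr}_s(x)}$.

\begin{lemma}[\citealp{ER}, in the form used by \citealp{ALMM}]\label{lem:ramsey}
Let $K>s\ge2$, $c\ge2$ and $N\ge\mathrm{twr}_s(3Kc\log c)$. For every coloring of the $s$-subsets of $[N]$ with at most $c$ colors, there is a set of size $K$ whose $s$-subsets all have the same color.
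\end{lemma}

\begin{lemma}[\citealp{HL}, Theorem~1 with $\eps=1$]\label{lem:hl}
There are constants $c,m_0>0$ such that the following holds for $m\ge m_0$ and $0\le\delta\le1/4$. Consider any algorithm that estimates all prefix sums of $\xi\in\{0,1\}^m$ and is $(1,\delta)$-DP with respect to flipping one bit. On some input, its expected maximum error is at least $c\,\Phi(m,\delta)$.
\end{lemma}

\begin{theorem}\label{thm:iplower}
Suppose that an algorithm returns an interior point with probability at least $2/3$ on every dataset of size $n\ge1$ over $[N]$. If it is $(\eps,\delta)$-DP for admissible $(\eps,\delta)$, then $n=\Omega(\Lambda(N,\delta)/\eps)$. If it is $\rho$-zCDP, then $n=\Omega(\sqrt{(\log N)/\rho})$.
\end{theorem}

\begin{proof}
The bound for zCDP is the packing argument of \citet{BS}. Let $P_y$ be the output distribution on $n$ copies of $y$, so that $P_y(y)\ge2/3$. Some $y\ne1$ has $P_1(y)\le1/(3(N-1))$. By group privacy,
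\[
8\rho n^2\ge\RD_2(P_y\|P_1)\ge\ln\frac{P_y(y)^2}{P_1(y)}\ge\ln\frac{4(N-1)}3 .
\]

Now consider DP. Suppose that $M$ datasets are pairwise at most $d$ changes apart, and that there are disjoint events $E_1,\dots,E_M$ such that $E_j$ has probability at least $p$ on the $j$th dataset. Some $E_j$ has probability at most $1/M$ on the first dataset, so group privacy gives
\begin{equation}\label{eq:pack}
p\le e^{d\eps}(1/M+\delta/\eps).
\end{equation}
Apply this to the $N$ constant datasets, and let $\mu=\min\{N,1/\delta\}\ge2$. Since $1/N+\delta/\eps\le0.72/\sqrt\mu$, we get $e^{2n\eps}\ge0.92\sqrt\mu\ge\mu^{1/4}$. This proves the theorem when $h\le2$.

Let $h\ge3$, and put $s=h-1$, $g=\lceil n/s\rceil$ and $M=\lceil1/\delta\rceil$. Fix integers $0\le n_1,\dots,n_s\le g$ with sum $n$. For a set $Y=\{y_1<\dots<y_s\}$, let $D_Y$ contain $n_i$ copies of each $y_i$. There is some $i<s$ such that the output on $D_Y$ lies in $[y_i,y_{i+1}]$ with probability at least $2/(3s)$. Color $Y$ by the least such $i$.

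By the definition of $h$, we have $N>\mathrm{twr}_h(1/\delta)=\mathrm{twr}_s(2^{1/\delta})$. Also $2^{1/\delta}\ge3(s+2M)s\log s$, because $s\le1/\sqrt\delta$ and $1/\delta\ge10^4$. Lemma~\ref{lem:ramsey} gives a set of size $s+2M$ whose $s$-subsets all have the same color $i$. Fix its $i-1$ smallest and its $s-i-1$ largest elements, and form $M$ disjoint consecutive pairs from the others. Using each pair as $(y_i,y_{i+1})$ gives $M$ datasets. They are pairwise at most $4g$ changes apart, and their intervals $[y_i,y_{i+1}]$ are disjoint. By \eqref{eq:pack} and admissibility,
\[
e^{4g\eps}\ge\frac{\eps}{3s\delta}\ge\frac{33}{\sqrt\delta}>e^8 .
\]
Hence $g>2$ and $g\ge\ln(1/\delta)/(8\eps)$. It follows that $n>s(g-1)\ge(h-1)\ln(1/\delta)/(16\eps)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m<N$ and $q_i=i/(m+1)$, and let $\alpha\ge1$ be an integer. Suppose that an algorithm achieves $\Err_X(V)\le\alpha$ with probability at least $2/3$ on every dataset over $[N]$.
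\begin{enumerate}
\item[(a)] If it is $(\eps,\delta)$-DP for admissible $(\eps,\delta)$ with $\eps\le1/8$, then $\alpha=\Omega((\Lambda(N,\delta)+\Phi(m,\delta))/\eps)$.
\item[(b)] If it is $\rho$-zCDP with $\rho\le10^{-3}$, then $\alpha=\Omega((\sqrt{\log N}+\log^{3/2}m)/\sqrt\rho)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Dependence on $N$.} Choose $n$ so that $r=\lfloor q_1n\rfloor$ satisfies $\alpha+1\le r\le n-\alpha-1$. Given a dataset $D$, add $r-\alpha-1$ copies of $1$ and $n-r-\alpha-1$ copies of $N$, run the algorithm, and return $v_1$. This preserves privacy. Let $|D|=2\alpha+2$, so that the padded dataset has size $n$. If $v_1<\min D$ then $F(v_1)\le r-\alpha-1$, and if $v_1>\max D$ then $F(v_1-1)\ge r+\alpha+1$. So $v_1$ is interior with probability at least $2/3$, and Theorem~\ref{thm:iplower} gives the first term of each bound.

\emph{Dependence on $m$.} Let $g=\lfloor1/(8\eps)\rfloor$ in case (a), and $g=\lfloor(1000\rho)^{-1/2}\rfloor$ in case (b). The first part shows that $\alpha=\Omega(g)$, so we may assume $m\ge m_0$. Given $\xi\in\{0,1\}^m$, build a dataset of size $n=gm$ by taking, for each $i$, $g$ copies of $i$ if $\xi_i=1$ and $g$ copies of $m+1$ otherwise. Then $F(y)=g(\xi_1+\dots+\xi_y)$ for $y\le m$.

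Put $r_0=0$ and $r_{m+1}=n$, and note that $r_{j+1}-r_j\le g$. Run the algorithm. For $y\in[m]$, let $j$ be the largest index with $v_j\le y$, or $j=0$ if there is none. If $\Err_X(V)\le\alpha$, then $r_j-\alpha\le F(y)\le r_{j+1}+\alpha$. So the values $r_j/g$ estimate all prefix sums to within $\alpha/g+1$, with probability at least $2/3$.

Flipping one bit makes $2g$ changes. In case (a), the estimates are therefore $(1/4,\delta/\eps)$-DP, where $\delta/\eps\le\sqrt\delta/100$. In case (b) they are $0.004$-zCDP, and hence $(1/4,1/24)$-DP. Lemma~\ref{lem:amp} yields a $(1,\delta')$-DP algorithm with expected maximum error at most $\alpha/g+9$, where $\delta'=\sqrt\delta$ in case (a) and $\delta'=1/4$ in case (b). By Lemma~\ref{lem:hl}, $\alpha+9g\ge c\,g\,\Phi(m,\delta')$. Since $\alpha=\Omega(g)$, we get $\alpha=\Omega(g\,\Phi(m,\delta'))$. This is the second term of each bound, because $\Phi(m,\sqrt\delta)\ge\Phi(m,\delta)/\sqrt2$ and $\Phi(m,1/4)\ge\log^{3/2}m$.
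\end{proof}

\begin{remark}\label{rem:uniform}
The second half of the proof also works with distinct real points: spread the $g$ points of bit $i$ evenly in $(i-1,i)$ if $\xi_i=1$, and in $(m+i-1,m+i)$ otherwise. For large $m$, pure DP therefore forces error $\Omega(\log^2m/\eps)$ even when $\psi=O(m/\eps)$. This rules out the bound $O(\log(\psi m)/\eps)$ stated for uniform quantiles in the October 2021 version of \citet{KSS}. Besides the privacy budget issue noted earlier, that bound relies on the claim that errors of at most $\gamma$ per split accumulate to at most $2\gamma$. If every split errs by $+\gamma$, however, then along a path that alternates left and right the errors satisfy $e_{i+1}=(e_i+e_{i-1})/2+\gamma$ up to rounding, and so grow linearly with the depth.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2019)]{ALMM}
N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

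\bibitem[Bairaktari et~al.(2026)]{BDL}
K.~Bairaktari, M.~E. Dahl, and K.~G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

\bibitem[Beimel et~al.(2016)]{BNS}
A.~Beimel, K.~Nissim, and U.~Stemmer. Private learning and sanitization: Pure vs.\ approximate differential privacy. \emph{Theory of Computing}, 12, 2016.

\bibitem[Bun et~al.(2015)]{BNSV}
M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially private release and learning of threshold functions. In \emph{FOCS}, 2015.

\bibitem[Bun and Steinke(2016)]{BS}
M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[Chan et~al.(2011)]{CSS}
T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM TISSEC}, 14(3), 2011.

\bibitem[Cohen et~al.(2023)]{CLNSS}
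E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer. \~Optimal differentially private learning of thresholds and quasi-concave optimization. In \emph{STOC}, 2023. arXiv:2211.06387.

\bibitem[Dwork et~al.(2006)]{DMNS}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Dwork et~al.(2010)]{DNPR}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

\bibitem[Dwork et~al.(2015)]{DNRR}
C.~Dwork, M.~Naor, O.~Reingold, and G.~N. Rothblum. Pure differential privacy for rectangle queries via private partitions. In \emph{ASIACRYPT}, 2015.

\bibitem[Dwork and Roth(2014)]{DR}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem[Erd\H{o}s and Rado(1952)]{ER}
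P.~Erd\H{o}s and R.~Rado. Combinatorial theorems on classifications of subsets of a given set. \emph{Proc.\ London Math.\ Soc.}, 1952.

\bibitem[Gillenwater et~al.(2021)]{GJK}
J.~Gillenwater, M.~Joseph, and A.~Kulesza. Differentially private quantiles. In \emph{ICML}, 2021.

\bibitem[Harrison and Leeman(2026)]{HL}
C.~Harrison and E.~Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, version of November 2026.

\bibitem[Imola et~al.(2025)]{Imola}
J.~Imola, F.~Boninsegna, H.~Keller, A.~Aamand, A.~Roy Chowdhury, and R.~Pagh. Differentially private quantiles with smaller error. arXiv:2505.13662, 2025.

\bibitem[Kaplan et~al.(2020)]{KLMNS}
H.~Kaplan, K.~Ligett, Y.~Mansour, M.~Naor, and U.~Stemmer. Privately learning thresholds: Closing the exponential gap. In \emph{COLT}, 2020.

\bibitem[Kaplan et~al.(2022)]{KSS}
H.~Kaplan, S.~Schnapp, and U.~Stemmer. Differentially private approximate quantiles. In \emph{ICML}, 2022. First version: arXiv:2110.05429, October 2021.

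\bibitem[Karp and Kleinberg(2007)]{KK}
R.~M. Karp and R.~Kleinberg. Noisy binary search and its applications. In \emph{SODA}, 2007.

\bibitem[Liu and Talwar(2019)]{LT}
J.~Liu and K.~Talwar. Private selection from private candidates. In \emph{STOC}, 2019.

\bibitem[McSherry and Talwar(2007)]{MT}
F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Steinke and Steinke(2025)]{SS}
G.~F. Steinke and T.~Steinke. Privately estimating black-box statistics. arXiv:2510.00322, 2025.

\end{thebibliography}

\appendix

\section{Interior Points under Pure DP and zCDP}

The two subroutines in this appendix are known, and we include proofs for completeness. For a dataset $D$ of size $n$ over $[N]$, let
\[
\sigma(y)=\min\big\{|\{x\in D:x\le y\}|,\ |\{x\in D:x\ge y\}|\big\}.
\]
This score has sensitivity $1$. It is positive exactly at the interior points, and it is at least $n/2$ at a median.

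\begin{lemma}\label{lem:exp}
There is an $\eps$-DP algorithm that returns an interior point except with probability at most $Ne^{-\eps n/4}$.
\end{lemma}

\begin{proof}
Sample $y$ with probability proportional to $e^{\eps\sigma(y)/2}$. This is the exponential mechanism of \citet{MT}, which is $\eps$-DP. A point that is not interior has weight $1$, and a median has weight at least $e^{\eps n/4}$.
\end{proof}

The second subroutine is a noisy binary search \citep[see][]{KK}. Its use under zCDP is discussed by \citet[Appendix~A.4]{SS}.

\begin{lemma}\label{lem:nbs}
For $0<\rho\le1$ and $\beta\in(0,1/2]$ there are $L=O(\sqrt{\log(N/\beta)/\rho})$ and a $\rho$-zCDP algorithm that returns an interior point with probability at least $1-\beta$ whenever $n\ge L$.
\end{lemma}

\begin{proof}
Let $T=3\lceil C\log(N/\beta)\rceil$ and $L=\lceil C\sqrt{T/\rho}\rceil$ for a large constant $C$. Give every point of $[N]$ weight $1$. In each of $T$ rounds, query a weighted median $y$, that is, a point for which $[1,y]$ and $[y,N]$ both carry at least half of the weight. Compute
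\[
|\{x\in D:x<y\}|-|\{x\in D:x>y\}|+\mathcal N(0,T/\rho).
\]
If this is negative, halve the weights in $[1,y]$, and otherwise halve those in $[y,N]$. At the end, sort the $T$ queries and take those in positions $T/3$ and $2T/3$. Return the one with the larger value of $\sigma(y)+\mathcal N(0,2/\rho)$. The privacy cost is $T\cdot\rho/(2T)+2\cdot\rho/4=\rho$.

Call $y$ \emph{central} if $\sigma(y)\ge n/4$. The central points form an interval that contains a median $y^*$ of $D$. The noiseless difference is below $-n/2$ to the left of this interval, and above $n/2$ to its right. So the weight of $y^*$ is halved only if the query is central or the noise has absolute value at least $n/2$. The latter has probability at most $0.01$ in each round. By Hoeffding's inequality it happens in at most $0.02T$ rounds, except with probability $\beta/2$.

Each round multiplies the total weight by at most $3/4$. If $c$ queries are central, then $2^{-c-0.02T}\le N(3/4)^T$, and so $c\ge0.39T-\log N>T/3$. The central queries are consecutive in sorted order, so one of the two finalists is central. Except with probability $\beta/2$, both final noises are smaller than $n/8$ in absolute value, and then the returned point has $\sigma(y)>0$.
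\end{proof}

\end{document}
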